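# Panther Twins: When Path Similarity Determines the Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Panther scores two vertices by the probability that both lie on a random path of length $T$. We ask whether the exact matrix of these scores determines the network, as effective resistances and personalized PageRank scores are known to do. For weighted networks we show that it does if and only if $T=1$. For every $T\ge3$ there are non-isomorphic networks on the same vertex set whose similarity matrices agree in every entry. For every $T\ge9$ these networks can be taken unweighted.

A small change to the sampler removes the ambiguity. If the path length is geometrically distributed, with any mean, then path similarity determines every weighted network up to scale.

**Keywords:** Vertex similarity; Random path; Identifiability; Hadamard matrix

## 1. Introduction

A vertex similarity summarizes a network by one number for each pair of vertices. In the Panther method of Zhang et al. [1], this number is the probability that a $T$-step random walk from a uniformly chosen vertex visits both. Their extension Panther++ describes the structural role of a vertex by the largest entries in its row. They bound the number of paths needed to estimate the matrix. We ask how much of the network the matrix itself contains.

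Other random-walk similarities retain everything. Effective resistances, hitting times and personalized PageRank scores each determine the network up to scale [2, 3]. Counting suggests the same here, since $n(n+1)/2$ scores depend on at most $n(n-1)/2$ weights. However, the known proofs invert a matrix, and path similarity does not fit them. It ignores both the order and the multiplicity of visits, and its walk is not stationary.

We show that the answer depends on how the walk is stopped (Table 1). Every fixed length $T\ge2$ loses information, including the default $T=5$ of [1]. A memoryless length loses none.

**Table 1: Does path similarity determine the network?**

| Path length | Weighted | Unweighted |
|---|---|---|
| geometric, any mean | yes | yes |
| $T=1$ | yes | yes |
| $T=2$ | no | open |
| $3\le T\le 8$ | no, not even up to isomorphism | open |
| $T\ge 9$ | no, not even up to isomorphism | no, not even up to isomorphism |

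The negative results concern the labelled matrix. Our networks give the same score to every named pair, so their exact top-$k$ lists and Panther++ vectors also coincide.

The construction makes a vertex exactly as similar to a neighbor $y$ as to a non-neighbor $\bar y$. Because the start is uniform, adding vertices at chosen distances controls how much probability arrives at each time. Vertices at distance exactly $T$ act linearly on the scores, which turns approximate cancellation into exact cancellation. We then arrange these invisible attachments according to a Hadamard matrix.

**Organization.** Section 2 states the problem. Section 3 proves the positive results, and Section 4 constructs the counterexamples. Section 5 discusses related work, and Section 6 concludes.

## 2. Problem Formulation

**Definition 1 (Network).** A network $G=(V,E,W)$ is a connected undirected graph on $n\ge2$ vertices, with positive edge weights and no loops. It is *unweighted* if all weights equal 1. We write $d(u)=\sum_v w(u,v)$ and $P(u,v)=w(u,v)/d(u)$.

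The transition matrix $P$ determines the weights up to a common factor, and no similarity defined by the walk can reveal more.

**Definition 2 (Path similarity).** Let $X_0,X_1,\dots$ be the walk with transition matrix $P$ and uniform $X_0$. For $u,v\in V$, possibly equal, put
$$S_T(u,v)=\Pr[\,u\text{ and }v\text{ both occur among }X_0,\dots,X_T\,].$$
For $0<\zeta<1$, define $S^\zeta$ in the same way for the walk that stops with probability $1-\zeta$ before each step.

The matrix $S_T$ is the path similarity $S_{RP}$ of [1]. A path sampled for $S^\zeta$ has expected length $\zeta/(1-\zeta)$.

**Problem 1 (Identifiability).** Call two networks on the same vertex set *$T$-twins* if they have the same matrix $S_T$ but different transition matrices. For which $T$ do twins exist? Can they be non-isomorphic, or unweighted? Does $S^\zeta$ admit twins?

## 3. Recovering the Network from Memoryless Paths

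Once one asymmetry parameter is known for each pair, the scores determine all hitting probabilities. Reversibility expresses these parameters through a potential on the vertices, and a maximum principle shows that the potential is unique.

**Theorem 1.** *For every $\zeta\in(0,1)$, the matrix $S^\zeta$ determines $P$. So does $S_1$.*

*Proof.* Write $S=S^\zeta$. Let $f(u,v)>0$ be the probability that the stopped walk started at $u$ visits $v$, with $f(v,v)=1$. Then
$$\sum_u f(u,v)=nS(v,v).\tag{1}$$

Fix $u\ne v$. Let $\alpha$ be the probability that the walk with uniform start meets $\{u,v\}$ and meets it first at $u$. Define $\beta$ likewise for $v$. The three quantities
$$\alpha+\beta=S(u,u)+S(v,v)-S(u,v),\quad A=S(u,u)-S(u,v),\quad B=S(v,v)-S(u,v)$$
are determined by $S$. Both $A$ and $B$ are positive, since the walk may stop at time 0. The number $A$ is the probability of visiting $u$ but not $v$, so memorylessness gives $A=\alpha(1-f(u,v))$. Arguing likewise for $B$,
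$$f(u,v)=1-A/\alpha,\qquad f(v,u)=1-B/\beta.$$
Thus, for given $S$, the value $f(u,v)$ is strictly increasing in $\alpha$ and $f(v,u)$ is strictly decreasing in $\alpha$.

Let $\Gamma=(I-\zeta P)^{-1}$. We have $\Gamma(u,v)=f(u,v)\Gamma(v,v)$ and $d(u)\Gamma(u,v)=d(v)\Gamma(v,u)$. Hence
$$\frac{f(u,v)}{f(v,u)}=\frac{c(v)}{c(u)},\qquad\text{where } c(v)=\frac{d(v)}{\Gamma(v,v)}.$$

Take a second network with the same $S$, mark its quantities with primes, and put $\varphi=c/c'$. By the monotonicity above, $f(u,v)-f'(u,v)$ has the same sign as $\varphi(v)-\varphi(u)$. Let $v$ maximize $\varphi$. Then $f(u,v)\ge f'(u,v)$ for all $u$, and (1) forces equality throughout. So $\varphi$ is constant and $f=f'$.

Finally, $f^{-1}=\operatorname{diag}(\Gamma(v,v))\,(I-\zeta P)$. Since $P$ has zero diagonal, $\zeta P(u,v)=-f^{-1}(u,v)/f^{-1}(u,u)$ for $u\neq v$. This determines $P$.

For $T=1$ and $u\ne v$ we have $nS_1(u,v)=P(u,v)+P(v,u)$, which reveals the edges. On each edge $P(u,v)/P(v,u)=d(v)/d(u)$. So for two networks with the same $S_1$, the difference $P(u,v)-P'(u,v)$ on an edge has the sign of $\varphi(v)-\varphi(u)$, where now $\varphi=d/d'$. If $u$ maximizes $\varphi$, the unit row sums force all its neighbors to maximize $\varphi$ too. By connectivity $\varphi$ is constant, and $P=P'$. ∎

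## 4. Twins: Networks with Identical Path Similarity

We first reduce the construction of twins to a cancellation condition (Section 4.1). We then reduce that condition to linear inequalities on a small template (Section 4.2) and give two templates (Section 4.3). Length two needs a separate argument (Section 4.4).

### 4.1 Hadamard Coupling

**Preliminaries.** A *Hadamard matrix* of order $h$ is a $\pm1$ matrix $H$ with $HH^\top=H^\top H=hI$. Two such matrices are *equivalent* if they differ by permuting and negating rows and columns. There are exactly five equivalence classes of order 16 [4].

Let $L$ and $R$ be weighted graphs, each with an involutive automorphism $v\mapsto\bar v$, called the *mirror*. Let $w(x,y)\ge0$, for $x\in L$ and $y\in R$, satisfy $w(\bar x,\bar y)=w(x,y)$.

The network $G(H)$ consists of *left copies* $L_1,\dots,L_h$ and *right copies* $R_1,\dots,R_h$. The copy $x_a\in L_a$ is joined to $y_b\in R_b$ with weight $w(x,y)$ if $H_{ab}=1$, and with weight $w(x,\bar y)$ if $H_{ab}=-1$.

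**Lemma 1.** *Fix $L,R,w,h,T$. There is a function $F$ with $F(\bar x,\bar y)=F(x,y)$ such that, in every $G(H)$,*
$$S_T(x_a,y_b)=\begin{cases}F(x,y)&\text{if }H_{ab}=1,\\ F(x,\bar y)&\text{if }H_{ab}=-1.\end{cases}$$
*The scores of two left vertices, or of two right vertices, do not depend on $H$. In particular, if $F(x,y)=F(x,\bar y)$ for all $x,y$, then all the networks $G(H)$ have the same $S_T$.*

*Proof.* Let $\mu_t$ be the law of $X_t$. Apply inclusion–exclusion to the sets of times at which the walk is at $u$ and at $v$. By the Markov property, $S_T(u,v)$ is a fixed polynomial in $\mu_t(u)$, $\mu_t(v)$ and the entries of the powers $P^s$ on $\{u,v\}$.

The degrees depend neither on $H$ nor on the copy. Mirroring all copies at once is an automorphism. Let $\Pi^+$ and $\Pi^-$ project onto the functions that are even and odd under it. They commute with $P$, so $P^s=(P\Pi^+)^s+(P\Pi^-)^s$ for $s\geq1$. With $J$ the all-ones matrix,
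$$P\Pi^+=\begin{pmatrix}I\otimes A&J\otimes B\\ J\otimes C&I\otimes D\end{pmatrix},\qquad P\Pi^-=\begin{pmatrix}I\otimes A'&H\otimes B'\\ H^\top\otimes C'&I\otimes D'\end{pmatrix},$$
where none of the eight small matrices depends on $H$.

The powers of $P\Pi^+$ are independent of $H$ and invariant under permuting the left copies or the right copies. The same holds for $\mu_t=\mu_0(P\Pi^+)^t$. Since $HH^\top=H^\top H=hI$, the powers of $P\Pi^-$ keep the displayed form, again with small matrices independent of $H$.

Hence $H$ enters only the entries between some $x_a$ and some $y_b$, and only through the factor $H_{ab}$ in their odd part. Replacing $y$ by $\bar y$ negates that odd part and changes none of the other arguments of the polynomial. The identity $F(\bar x,\bar y)=F(x,y)$ follows from the mirror automorphism. ∎

### 4.2 From Templates to Exact Cancellation

**Positive spanning.** A finite set of vectors *positively spans* $\mathbb R^I$ if no nonzero $g$ has a nonnegative inner product with all of them. By Farkas' lemma, every vector is then a nonnegative combination of them, with rational coefficients if the data are rational. The property survives positive rescaling of the vectors and, by compactness, small perturbations.

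**Definition 3 (Template).** A template consists of a finite set $I$, a symmetric nonnegative rational matrix $Q$ with zero diagonal, and a nonzero rational vector $e$. We require that the graph of $Q$ be connected and that $\sum_jQ_{ij}+|e_i|<1$ for all $i$.

Call $i$ a *port* if $e_i\ne0$. Let $\ell(i)$ be the number of vertices on a shortest path from $i$ to a port. For $k\ge1$ define
$$\Psi(i,k)=\sum_{\substack{1\le l\le k\\ l\equiv k\ (\mathrm{mod}\ 2)}}\ \sum_{i=i_1,i_2,\dots,i_l}Q_{i_1i_2}\cdots Q_{i_{l-1}i_l}\,e_{i_l}\,(\mathbf 1_{i_1}+\dots+\mathbf 1_{i_l})\in\mathbb R^I,$$
where $\mathbf 1_j$ is the $j$-th unit vector. The template is *$k$-balanced* if

- the vectors $\Psi(i,k')$, for $i\in I$ and $k'\le k$, positively span $\mathbb R^I$, and
- the vectors $\Psi(i,\ell(i))$, for $i\in I$, are linearly independent.

**Lemma 2.** *Let $h$ be the order of a Hadamard matrix, and let $T\ge\ell(i)+2$ for all $i$. Suppose that either*

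*(a) the template is $T$-balanced, or*

*(b) it is $(T-1)$-balanced and no two ports are adjacent.*

*Then there are $L,R,w$ such that all the networks $G(H)$ of order $h$ have the same $S_T$, and inequivalent matrices give non-isomorphic networks. The weights are integers in case (a), and the networks are unweighted in case (b).*

*Proof.*

**Step 1: an ideal walk on classes.** The graph $L$ will consist of vertex classes $i^+,i^-$ and *feeder* classes $f_{i,1},\dots,f_{i,T+1}$, for each $i\in I$. The graph $R$ will consist of two classes $Y^+,Y^-$. The mirror exchanges the signs and fixes the feeders.

Put $\lambda_i=1-\sum_jQ_{ij}-|e_i|$. For a small rational $\varepsilon>0$ and each sign $s$, give pairs of classes the weights
$$\omega(i^s,j^s)=Q_{ij},\qquad \omega(i^s,Y^{s\cdot\operatorname{sgn}e_i})=|e_i|/h,$$
$$\omega(i^s,f_{i,1})=\lambda_i,\qquad\omega(f_{i,l},f_{i,l+1})=\lambda_i\varepsilon^{-l}.$$
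A port class is joined to all $h$ right copies, so the total weight at every $i^s$ is 1.

The function $F$ does not depend on $H$, so we may assume $H_{11}=1$ and examine $L_1$ and $R_1$. The *ideal walk* starts in a class $c$ of $L_1$ and follows these weights until it enters a right copy. From then on it alternates between the two classes of that copy.

Let $N(\cdot)$ count the visits of the $T$-step ideal walk to a class of $L_1$ or $R_1$. Define $U_c\in\mathbb R^I$ by
$$U_c(j)=\mathbb E_c\big[N(j^+)\,(N(Y^+)-N(Y^-))\big].$$
If the walk enters $R_1$ at $Y^\pm$, the second factor is $\pm1$ when an even number of steps remain, and 0 otherwise.

From each of $f_{i,1},\dots,f_{i,T}$, a step towards $i^\pm$ has probability $O(\varepsilon)$. A walk from $f_{i,l}$ that reaches $R_1$ makes at least $l$ such steps. It makes exactly $l$ only if it runs straight to $i^\pm$ and never re-enters a feeder. The straight run to $i^+$ has probability $(1+o(1))\varepsilon^l$. Therefore, as $\varepsilon\to0$,
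$$U_{i^+}+U_{i^-}\to\frac{\Psi(i,T)}h,\qquad \varepsilon^{-l}U_{f_{i,l}}\to\frac{\Psi(i,T-l)}h\quad(1\le l<T).\tag{2}$$
Fix $\varepsilon$ so small that the vectors on the left positively span $\mathbb R^I$. In case (b) we require this of the feeder vectors alone. Then scale $\omega$ to be integral, which does not change the ideal walk.

**Step 2: class sizes.** Let $\mathcal B$ be the set of all classes of $L$ in case (a), and the set of non-port classes of $L$ in case (b). There are positive integers $m_c=m_{\bar c}$, for $c\in\mathcal B$, and some $t>0$ with
$$\sum_{c\in\mathcal B}m_cU_c=-t\sum_{i\in I}\Psi(i,\ell(i)).\tag{3}$$
To find them, start from $m_c=1$. Use positive spanning to add nonnegative rational amounts until (3) holds with $t=1$. Then multiply by an integer that clears the denominators and makes every $m_c\ge\max\omega$.

In case (b), also put $m_c=\omega(c,Y^\pm)$ for each port class $c$, where $Y^\pm$ is the class adjacent to it.

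**Step 3: replacing classes by vertices.** Let $D\to\infty$ through common multiples of all the products $m_cm_{c'}$.

In case (a), put $M=D$. Class $c$ gets $m_cM$ vertices, and $Y^\pm$ get $M$ each. Join adjacent classes completely, by equal weights of total $\omega(c,c')$. Join $Y^+$ to $Y^-$ in the same way, with total weight $D$.

In case (b), put $M=D^2$. A non-port class is $[m_c]\times\mathbb Z_M$, a port class is $[m_c]\times\mathbb Z_D$, and $Y^\pm$ have $M$ vertices each. Join $Y^+$ completely to $Y^-$, and each port class completely to its class $Y^\pm$.

Order each adjacent pair $c,c'$ of classes of $L$, compatibly with the mirror, and put $\gamma=D\omega(c,c')/(m_cm_{c'})$. Join $(\alpha,r)\in c$ to $(\alpha',r')\in c'$ when $r-r'\in\{1,\dots,\gamma\}$. The difference is taken modulo $D$ if one class is a port, and modulo $M$ otherwise. Two ports are never adjacent, and $\gamma$ does not exceed the modulus. Thus adjacent classes, including a port and $Y^\pm$, are joined by a biregular graph with $MD\,\omega(c,c')$ edges. There are $MD\cdot D$ edges between $Y^+$ and $Y^-$.

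In both cases the network is connected and has four properties.

1. The sequence of classes visited is a Markov chain whose transition probabilities tend to those of the ideal walk.
2. The largest transition probability between two vertices tends to 0.
3. The ratio $|c|/M$ equals $m_c$ for $c\in\mathcal B$, tends to 0 for the other classes of $L$, and equals 1 for $Y^\pm$.
4. The class-preserving automorphisms act transitively on each $i^+\times Y^+$.

For property 4 in case (b), shift all second coordinates together, permute the first coordinates, and permute $Y^+$.

**Step 4: exact cancellation.** The class $g_i=f_{i,T-1-\ell(i)}$ lies at distance $T-1$ from the right copies. Give each of its vertices $K=\lfloor\sqrt D\rfloor$ private neighbors, called *regulators*. The new edges have weight $D^{-3}$ in case (a) and weight 1 in case (b), so degrees change by a factor $1+o(1)$.

Regulators may carry pendant leaves, arranged identically for all vertices of $g_i$ and in all copies. The mirror fixes these new vertices. Let $\xi_i$ be the sum, over the $K$ regulators of one vertex of $g_i$, of their probabilities of stepping to that vertex. Define
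$$\delta(j)=\frac nM\sum_{x\in j^+}\sum_{y\in Y^+}\big(F(x,y)-F(x,\bar y)\big).$$

Regulators lie at distance $T$ from the right copies. A $T$-step walk that meets a right copy therefore visits no leaf, and can visit a regulator only as its first or last vertex. Separating the walks that start at regulators gives the exact identity
$$\delta=\delta^0+\sum_i\xi_i\rho_i,$$
where the vectors $\delta^0$ and $\rho_i$ do not depend on the leaves.

The number $M\delta(j)$ is a sum, over starting vertices, of the expectation in Step 1 with visits replaced by distinct vertices visited. By property 2, repeated vertices have vanishing probability. Walks starting in a right copy or in another left copy contribute $o(1)$ to $\delta$, since they must leave a right copy. Hence properties 1 and 3 give
$$\delta^0\to\sum_{c\in\mathcal B}m_cU_c.$$
A contributing walk that starts at a regulator follows a shortest path to $R_1$. So $\rho_i\to\kappa_i\Psi(i,\ell(i))$ for constants $\kappa_i>0$.

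By (3) and linear independence, the system $\delta=0$ has a unique solution $\xi$ for large $D$. This solution is rational, and $\xi_i\to t/\kappa_i>0$. It remains to realize it.

In case (a), give each regulator one leaf, weighted so that the regulator steps to its vertex with probability $\xi_i/K$. All weights are rational and can finally be scaled to integers.

In case (b), only boundedly many degrees enter $\delta^0$ and $\rho_i$, each of size $D^{O(1)}$. By Cramer's rule, $\xi_i$ has a denominator $q\le D^{O(1)}$. Let $p/q$ be its fractional part, choose $r$ with $q\le2^r<2q$, and write $2^rp=aq+b$ with $0\le b<q$. Then
$$\frac pq=\frac a{2^r}+\frac b{2^rq},\qquad a,b<2^r.$$
The binary expansions of $a$ and $b$ express $\xi_i$ as a sum of at most $\lfloor\xi_i\rfloor+2r=O(\log D)$ unit fractions. Splitting $\frac1d=\frac1{2d}+\frac1{2d}$ repeatedly gives exactly $K$ terms. For each term $1/d$, attach $d-1$ leaves to the corresponding regulator.

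Now $\delta=0$. By property 4, $F(x,y)=F(x,\bar y)$ for $x\in j^+$ and all $y\in R$. The identity $F(\bar x,\bar y)=F(x,y)$ extends this to $x\in j^-$ and to all vertices fixed by the mirror. Lemma 1 shows that $S_T$ does not depend on $H$.

**Step 5: non-isomorphism.** For large $D$, the right vertices can be recognized without labels. In case (a) they are the vertices of maximum weighted degree.

In case (b) they are the vertices of degree at least $M$ that share their neighborhood with at least $M-1$ others. Indeed, a port vertex can share its neighborhood only with port vertices, of which there are $O(D)$. A regulator with leaves shares it with no vertex. All remaining left vertices have degree $O(D)$.

The right vertices induce $h$ disjoint complete bipartite graphs. Each port vertex is adjacent to exactly one side of each, and the resulting sign vectors are precisely the rows of $H$ and their negatives. So the unlabelled network determines $H$ up to equivalence. ∎

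### 4.3 Two Balanced Templates

**Theorem 2.** *For every $T\ge3$ there are five pairwise non-isomorphic networks with integer weights, on a common vertex set, that have the same matrix $S_T$. For every $T\ge9$ there are five such unweighted networks.*

*Proof.* We apply Lemma 2 with $h=16$. Each template has a small rational parameter $\eta>0$. It suffices to check positive spanning for the limits of suitably rescaled vectors as $\eta\to0$. Let $g$ have a nonnegative inner product with all these limits.

**A triangle.** Let $I=\{1,2,3\}$, let $Q_{ij}=1/4$ for $i\ne j$, and let $e=(1/4,-\eta,-\eta)$. Every $\ell(i)$ equals 1.

The vectors $\Psi(i,1)$ are independent and give $g_1\ge0$ and $g_2,g_3\le0$. Moreover,
$$\Psi(1,2)=-\frac\eta4(2,1,1),\qquad \Psi(2,3)\to\frac1{64}(1,1,1).$$
Hence $2g_1+g_2+g_3\le0\le g_1+g_2+g_3$. This forces $g_1=0$, and then $g=0$. The template is 3-balanced, so case (a) applies for all $T\ge3$.

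**A tree.** Let $I=\{1,\dots,5\}$, with $Q_{ij}=1/5$ on the edges $13,23,34,45$, and let
$$e=(1/5,\,-\eta,\,0,\,0,\,-1/5).$$
The ports $1,2,5$ are pairwise non-adjacent, and $\ell(3)=\ell(4)=2$. The vectors $\Psi(i,\ell(i))$ form a triangular system with nonzero diagonal when $\eta<1/5$. Those for $i=1,2,5,3$ give
$$g_1\ge0,\qquad g_2\le0,\qquad g_5\le0,\qquad g_1+g_3\ge0.\tag{4}$$

Let $C_l$ be the sum of the visit-count vectors of all walks from 1 to 5 with $l$ vertices. The tree is bipartite and walks can be reversed. So for even $k$, both $\Psi(5,k)$ and $-\Psi(1,k)$ tend to $\sum_{l\le k}5^{-l}C_l$. Taking $k=4,6,8$ shows that $g$ is orthogonal to
$$C_4=(1,0,1,1,1),\qquad C_6=(5,1,7,6,5),\qquad C_8=(21,7,36,28,20).$$
These sums run over 1, 4 and 14 walks. For $C_8$, the vertices in even positions are $3335$ (nine walks), $3355$ (three), $3535$ (one) or $3555$ (one).

Now
$$C_8-8C_6+20C_4=(1,-1,0,0,0),\qquad C_6-6C_4=(-1,1,1,0,-1).$$
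The first relation and (4) give $g_1=g_2=0$. The second then gives $g_3=g_5$, and both vanish by (4). Finally $C_4$ gives $g_4=0$. The template is 8-balanced, so case (b) applies for all $T\ge9$. ∎

### 4.4 Paths of Length Two

For $T=2$ we build two vertices of very different degrees that path similarity cannot tell apart.

**Theorem 3.** *There are 2-twins with different edge sets. Consequently, for $T\geq 1$, the matrix $S_T$ determines every network if and only if $T=1$.*

*Proof.* Let $1/\varepsilon$ be a large integer, let $N=\varepsilon^{-5}$, and fix $\beta=1/5$. The vertices are $y,y',x,z,t,u_1,u_2$, together with $r_j,s_j$ for $j\le N$. The weights depend on parameters $a,\theta,\sigma,\kappa,\nu,\tau,\lambda$:

| Edge | Weight | Edge | Weight |
|---|---|---|---|
| $u_iy'$ | $\sigma\varepsilon^2$ | $xy$ | $a\lambda/\varepsilon$ |
| $u_ix$ | $\theta\varepsilon^2$ | $xz$ | $(1-a)\lambda/\varepsilon$ |
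| $u_iz$ | $(1-\sigma-\theta)\varepsilon^2$ | $yz$ | $\varepsilon^{-2}$ |
| $y'x$ | $\beta$ | $ys_j$ | $\kappa\varepsilon^7$ |
| $y'z$ | $1-\beta$ | $zt$ | $\varepsilon^{-4}$ |
| $y't$ | $\tau\varepsilon$ | $ts_j$ | $\varepsilon^2$ |
| $y'r_j$ | $\nu\varepsilon^8$ | $s_jr_j$ | $\varepsilon^3$ |

Up to factors $1+O(\varepsilon)$, the degrees are
$$d(r_j)=\varepsilon^3,\quad d(s_j)=d(u_i)=\varepsilon^2,\quad d(y')=1,\quad d(x)=\lambda/\varepsilon,\quad d(y)=\varepsilon^{-2},\quad d(z)=d(t)=\varepsilon^{-4}.$$

Give each path $n$ times its probability, sum over the indices $i,j$, and put $m=2\theta a$. Up to a total error $O(\varepsilon)$, the paths containing exactly one of $y,y'$ have the following masses.

- Containing $y$: $(u,x,y)$ has $m$; $(x,y,z)$ has $a$; $(y,z,t)$ has $1$; $(s,y,z)$ and $(r,s,y)$ have $\kappa$ each.
- Containing $y'$: $(u,y',x)$ has $2\sigma\beta$; $(u,y',z)$ has $2\sigma(1-\beta)$; $(r,y',x)$ has $\nu\beta$; $(r,y',z)$ has $\nu(1-\beta)$; $(y',x,z)$ has $\beta(1-a)$; $(y',z,t)$ has $1-\beta$; $(s,t,y')$ has $\tau$.

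Write $\Phi(v)=n\big(S_2(v,y)-S_2(v,y')\big)$. As $\varepsilon\to0$,
$$\sum_i\Phi(u_i)\to m-2\sigma,\qquad \Phi(t)\to\beta-\tau,$$
$$\sum_j\Phi(s_j)\to2\kappa-\tau,\qquad\sum_j\Phi(r_j)\to\kappa-\nu,$$
$$\Phi(x)\to m+a-\beta(1-a)-\beta(2\sigma+\nu),$$
$$\Phi(z)\to a+\kappa+\beta a-(1-\beta)(2\sigma+\nu).$$
The two-step return probabilities of $y$ and $y'$ are dominated by the edges to $x$, so
$$\varepsilon^{-1}\big(P^2(y,y)-P^2(y',y')\big)\to a^2\lambda-\beta^2/\lambda.$$

The first six limits are affine in $(a,m,\sigma,\kappa,\nu,\tau)$. They have the unique common zero
$$a=\tfrac1{12},\qquad m=\tfrac3{20},\qquad\sigma=\tfrac3{40},\qquad\kappa=\nu=\tfrac1{10},\qquad\tau=\tfrac15.$$
The seventh limit then has a simple zero at $\lambda=12/5$, so the Jacobian of the limiting system is nonsingular. At this point $\theta=9/10$, and all weights are positive.

After substituting $N=\varepsilon^{-5}$, all seven functions are rational in $\varepsilon$ and the parameters. Their denominators are powers of $\varepsilon$ times functions that do not vanish at $\varepsilon=0$. Since they have finite limits, they extend smoothly to $\varepsilon=0$. The implicit function theorem therefore gives parameters at which all seven vanish, for every small $\varepsilon$. By symmetry in the indices, $\Phi(v)=0$ for all $v\notin\{y,y'\}$.

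A two-step path has three distinct vertices unless it backtracks. Hence every vertex $v$ satisfies
$$\sum_{u\ne v}S_2(u,v)=2S_2(v,v)-\frac2nP^2(v,v).$$
Applying this to $y$ and $y'$ gives $S_2(y,y)=S_2(y',y')$. Exchanging the labels $y$ and $y'$ therefore preserves $S_2$. It changes the edge set, because $t$ is adjacent to $y'$ but not to $y$. The last claim of the theorem now follows from Theorems 1 and 2. ∎

## 5. Related Work

The closest earlier work is by Hoskins et al. [2], who ask what random-walk similarities reveal about a network. They give exact recovery from all effective resistances and from all personalized PageRank scores. Wittmann et al. [3] recover a graph from its hitting times. Chanpuriya et al. [5] invert the DeepWalk matrix in the limit of infinite window size, assuming a full-rank adjacency matrix and known volume. Theorem 1 obtains uniqueness from a symmetric statistic that records neither the order nor the number of visits. Theorems 2 and 3 show that this fails at finite lengths. We know of no earlier result in either direction for path similarity.

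Other work reconstructs networks from richer observations. Rabbat et al. [6] and Gripon and Rabbat [7] observe the vertex sets of individual paths. Imbrišak and Tisanić [8] fit a graph to counts of ordered consecutive transitions. Fuhlbrück et al. [9] study non-isomorphic graphs with equal walk counts from a single vertex. Our twins agree at every labelled pair.

Several of our tools are classical. The case $T=1$ of Theorem 1 is, in different language, the uniqueness of Bradley–Terry ratings due to Zermelo [10] and Ford [11]. Our maximum principle extends that argument. Rewiring a symmetric graph to preserve an invariant is the idea behind Godsil–McKay switching [12] and the Cai–Fürer–Immerman graphs [13]. Encoding Hadamard equivalence as graph isomorphism goes back to McKay [14], and the binary method for unit fractions is standard. Switching alone would only permute the scores $F(x,y)$ and $F(x,\bar y)$. Making them equal is the purpose of Lemma 2.

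## 6. Conclusion

Path similarity with a fixed length determines every weighted network only when that length is one. From length three onward it does not even determine the isomorphism type, and from length nine onward this holds for unweighted graphs. Stopping the walk by a coin flip restores uniqueness at any expected length.

Some cases remain open. We have not settled unweighted networks for $2\le T\le8$, and our 2-twins are relabellings of each other. The counterexamples are large and finely tuned, so they do not exclude identifiability of typical networks. Finally, Theorem 1 assumes exact scores and does not bound the time or the number of paths needed for reconstruction.
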